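# The optimal law of the iterated logarithm for locating a minimum from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best almost sure rate at which the nondegenerate minimum of a function of known smoothness $p>2$ on $\mathbf R^d$ can be located from noisy function values. Optimality is in the minimax sense, over all sequential designs and estimates, for Gaussian errors of known variance. The upper bound holds for all centred i.i.d. errors with that variance. The rate is $(n^{-1}\log\log n)^{(p-1)/(2p)}$, and its constant is given by an optimal design problem. The constant is exact for diameters of confidence regions in every norm and for point estimates in the maximum norm. For point estimates in the Euclidean norm it is determined up to a factor smaller than $\sqrt2$.

*Keywords:* Stochastic approximation; Kiefer–Wolfowitz problem; Law of the iterated logarithm; Optimal design

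## 1. Introduction

Let $f$ be an unknown real function on $\mathbf R^d$ whose minimizer $\theta$ is to be found from the observations
$$Y_n=f(X_n)+V_n,\qquad n\ge1. \tag{1}$$
The errors $(V_n,\ n\ge1)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. A *procedure* chooses $X_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and of a random variable $U$ independent of the errors. After $n$ observations it reports a point $T_n$ or a closed region $C_n\subset\mathbf R^d$, depending measurably on $U,Y_1,\dots,Y_n$. The recursions of Kiefer and Wolfowitz (1952) and Fabian (1967) and their averaged versions are special cases.

Fix $p>2$, let $m$ be the largest integer smaller than $p$, and put
$$\gamma=\frac1{2p},\qquad q=\frac{p-1}{2p}.$$
For $g\in C^m(\mathbf R^d)$ let $R_g(x,y)$ be $g(y)$ minus the value at $y$ of the Taylor polynomial of order $m$ of $g$ at $x$. With $|\cdot|$ denoting the Euclidean norm, we treat two measures of smoothness in parallel:
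$$[g]=\sup_{x\ne y}\frac{|R_g(x,y)|}{|y-x|^p}\quad\text{(uniform case)},\qquad [g]=\sup_{y\ne0}\frac{|R_g(0,y)|}{|y|^p}\quad\text{(pointwise case)}. \tag{2}$$
The first is the Hölder condition of Polyak and Tsybakov (1990). The second is of the type used by Sacks and Ylvisaker (1978). Given $L>0$, let $\mathcal F$ be the class of all $f\in C^m(\mathbf R^d)$ for which there are $\theta=\theta_f$ and $c_f>0$ with
$$f(x)-f(\theta)\ge c_f\min\{|x-\theta|^2,1\}\quad\text{for all }x,\qquad [f(\theta+\cdot)]\le L. \tag{3}$$
The Hessian $A_f$ of $f$ at $\theta_f$ is then positive definite. Convexity is not required.

For a fixed sample size the optimal order of the error is $n^{-q}$ (Chen, 1988; Polyak and Tsybakov, 1990). Dippon and Renz (1997) studied the constants of weighted means of recursions, and Yu et al. (2024) and Zhang et al. (2026) obtained the order of the minimax risk in the dimension.

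Along a single trajectory, Koval and Schwabe (2003) found the exact constant in the law of the iterated logarithm (LIL) for a given recursion. For difference quotients with spans of order $n^{-\gamma}$ and bias $O(n^{-q})$, their Corollary 1 gives the order $n^{-q}(\log\log n)^{1/2}$. This raises the question of the best LIL that *any* procedure can satisfy. In regular parametric problems an iterated logarithm is unavoidable (Farrell, 1964; Duchi and Haque, 2024). For (1), where $f$ is infinite-dimensional and the design may react to the data, we know of no published lower bound of this kind.

We show that the optimal order is $(n^{-1}\log\log n)^q$ and identify the constant. Two facts determine it. First, on the scale of the LIL the errors act like a deterministic disturbance of bounded energy. Second, every observation has to serve all later sample sizes, so the design cannot be tuned to one value of $n$. The key step is that no design, however adaptive, does better in this respect than a self-similar one.

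The link between estimation and deterministic recovery is familiar from Korostelev (1993) and Donoho (1994). The duality for designs is in the spirit of Kiefer and Wolfowitz (1960). Superposed perturbations appear in Antos et al. (2000), and Duchi and Haque (2024) accumulate errors over nested tests.

Section 2 states the main result (Theorem 1). Section 3 contains the deterministic bound for arbitrary designs and some further tools, and Theorem 1 is proved in Section 4. Section 5 treats point estimates and evaluates the constant.

Throughout, $\|\cdot\|$ is an arbitrary fixed norm on $\mathbf R^d$, and diameters refer to it. Polynomials have degree at most $m$. A set is called *rich* if no nonzero polynomial vanishes on it. The notation $A>0$ means that $A$ is symmetric and positive definite. The letter $c$ stands for positive constants whose values may change.

## 2. An optimal LIL for model (1)

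For a finite measure $\xi$ on $\mathbf R^d$ and $A>0$ put
$$\Psi(\xi,A)=\inf\Big\{\int g^2\,d\xi:\ g\in C^m(\mathbf R^d),\ [g]\le1,\ \|A^{-1}\nabla g(0)\|\ge1\Big\}.$$
For a probability measure $\nu$ let $\nu^*$ be the law of $t^{-\gamma}x$, where $x$ has law $\nu$ and $t$ is independent of $x$ and uniform on $(0,1)$. Define
$$\Phi(A)=\sup_\nu\Psi(\nu^*,A),\qquad r_n(A)=L^{1/p}\Big(\frac{2\sigma^2\log\log n}{\Phi(A)\,n}\Big)^{q}. \tag{4}$$
By Lemma 2 below, $0<\Phi(A)<\infty$.

**Theorem 1.** *Let $p>2$ and $\varepsilon\in(0,1)$, and consider either case in* (2).

(a) *There is a procedure such that, for every $f\in\mathcal F$ and all i.i.d. errors with mean zero and variance $\sigma^2$, almost surely (a.s.) $\theta_f\in C_n$ for all large $n$ and*
$$\limsup_{n\to\infty}\frac{\operatorname{diam}C_n}{2r_n(A_f)}\le1+\varepsilon.$$

(b) *Let the errors be Gaussian and let $A>0$. There is a probability measure $\Pi$ on $\mathcal F$, carried by strongly convex functions with $A_f$ within $\varepsilon$ of $A$, with the following property. For every procedure and $\Pi$-almost every $f$, a.s. there are infinitely many $n$ such that*
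$$\theta_f\notin C_n\quad\text{or}\quad\operatorname{diam}C_n\ge2(1-\varepsilon)r_n(A_f).$$

Call a procedure *valid* if for every $f\in\mathcal F$ its regions a.s. contain $\theta_f$ for all large $n$. For Gaussian errors Theorem 1 gives
$$\inf_{\text{valid procedures}}\ \sup_{f\in\mathcal F}\ \operatorname*{ess\,sup}\ \limsup_{n\to\infty}\frac{\operatorname{diam}C_n}{2r_n(A_f)}=1.$$

We comment on the assumptions. The procedure in (a) uses $p$, $L$, $\sigma$ and the norm, but neither $A_f$ nor $c_f$ nor the error law. In (b) the measure $\Pi$ does not depend on the procedure, and the unfavourable function does not change with $n$.

The measure $\nu^*$ has a simple meaning. If the design shrinks towards $\theta$ like $n^{-\gamma}$, then observation number $tn$ was taken on $t^{-\gamma}$ times the present scale. Thus $\nu$ is the present design and $\nu^*$ the accumulated one.

## 3. Auxiliary results

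Our first result says that every design is, at some time, insensitive to one of finitely many perturbations.

**Proposition 1.** *Let $A>0$, $\varepsilon\in(0,1)$ and $\varphi>\Phi(A)$. There exist $\eta\in(0,1/2)$, functions $g_1,\dots,g_J\in C^m(\mathbf R^d)$ and a finite set $\mathcal T$ of rational numbers $\tau\ge1$ such that:*

(i) *each $g_j$ is a polynomial on $\{|x|\le\eta\}$, vanishes on $\{|x|\ge1/\eta\}$, and satisfies $[g_j]\le1-2\eta$ and $\|A^{-1}\nabla g_j(0)\|\ge1-\varepsilon$;*

(ii) *for every measurable path $x:(0,\infty)\to\mathbf R^d$ there are $\tau\in\mathcal T$ and $j$ with*
$$\frac1\tau\int_0^\tau g_j(\tau^\gamma x(t))^2\,dt\le\varphi. \tag{5}$$

The proof uses a cut-off lemma. Note first that in the uniform case, if $[g]\le1$ and $r=R_g(x_0,\cdot)$, then
$$|D^jr(x)|\le c|x-x_0|^{p-j},\qquad0\le j\le m. \tag{6}$$
Indeed, the Taylor polynomial of $r$ at $x$ is bounded by $c|x-x_0|^p$ on the ball of radius $|x-x_0|$ about $x$, and all norms on polynomials are equivalent.

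**Lemma 1.** *Let $[g]\le1$ and let $P$ be the Taylor polynomial of $g$ at $0$. There are compactly supported $g_\delta\in C^m(\mathbf R^d)$, $0<\delta<1$, equal to $P$ near $0$, with $|g_\delta|\le|g|+e^{-p/\delta}$ and $\limsup_{\delta\to0}[g_\delta]\le1$.*

**Proof.** Let $\zeta:\mathbf R\to[0,1]$ be smooth, with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. Put $r=g-P$ and
$$\chi_0(x)=\zeta(\delta\log|x|),\qquad\chi(x)=\zeta\big(\delta\big|\log|x|\big|\big),\qquad g_\delta=\chi_0P+\chi r.$$
The derivatives of order $j\ge1$ of both cut-offs are bounded by $c\delta|x|^{-j}$. For $|x|\ge e^{-1/\delta}$ we have $g_\delta=\chi g$, and elsewhere $|g_\delta-g|\le|r|\le e^{-p/\delta}$. It remains to bound $[g_\delta]$.

The derivatives of $\chi_0P$ of orders $m$ and $m+1$ are bounded by $c$ and $ce^{-1/\delta}$, respectively. Hence $[\chi_0P]\le ce^{-(p-m)/\delta}\to0$. In the pointwise case $[\chi r]\le1$, and we are done.

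In the uniform case we show $[\chi r]\le1+c\delta$. Pairs $(x,y)$ with $x=0$ are covered by the pointwise bound. Let $x\ne0$ and let $T$ be the Taylor polynomial of $r$ at $x$. If $|y-x|\le|x|/2$, write
$$R_{\chi r}(x,y)=\chi(y)R_r(x,y)+R_{\chi T}(x,y).$$
Every term of $D^{m+1}(\chi T)$ contains a derivative of $\chi$. So (6) gives
$$|R_{\chi T}(x,y)|\le c\delta|x|^{p-m-1}|y-x|^{m+1}\le c\delta|y-x|^p.$$

If $|y-x|>|x|/2$, then $|x|,|y|\le3|y-x|$, and Leibniz' rule with (6) gives
$$R_{\chi r}(x,y)=\chi(y)r(y)-\chi(x)T(y)+O(\delta|y-x|^p).$$
Here $|\chi(y)-\chi(x)|\le c\delta\,|\log(|y|/|x|)|$. For $|y|\le|x|$ we replace $\chi(y)$ by $\chi(x)$. This costs at most $c\delta|x|^p$, because $|r(y)|\le|y|^p$. For $|y|>|x|$ we replace $\chi(x)$ by $\chi(y)$. This costs at most $c\delta|y|^p$, because $|T(y)|\le c|x|^{p-m}|y|^m$. In both cases what remains is bounded by $|r(y)-T(y)|\le|y-x|^p$. □

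**Proof of Proposition 1.** Choose $\varphi_0\in(\Phi(A),\varphi)$. Let $G$ be the set of compactly supported $g\in C^m(\mathbf R^d)$ which are polynomial near $0$ and satisfy $[g]<1$ and $\|A^{-1}\nabla g(0)\|\ge1-\varepsilon$. For $g\in G$ the function
$$Kg(x)=\int_0^1g(t^{-\gamma}x)^2\,dt$$
is continuous with compact support. We claim that some convex combination satisfies
$$\sum_{j=1}^J\mu_jKg_j(x)<\varphi_0\quad\text{for all }x,\qquad g_j\in G. \tag{7}$$

Suppose not. In the space of continuous functions on $\mathbf R^d\cup\{\infty\}$, the convex hull of $\{Kg:g\in G\}$ is then disjoint from the open convex set $\{u:\max u<\varphi_0\}$. A separating functional is positive, so there is a probability measure $\nu$ with $\int Kg\,d\nu\ge\varphi_0$ for all $g\in G$. Moving any mass at infinity to the origin preserves this inequality, which then reads $\int g^2d\nu^*\ge\varphi_0$.

Now let $g$ be admissible in the definition of $\Psi(\nu^*,A)$. By Lemma 1, $(1-\varepsilon)g_\delta\in G$ for small $\delta$. Letting $\delta\to0$ yields $\int g^2d\nu^*\ge\varphi_0$. Thus $\Phi(A)\ge\varphi_0$, a contradiction. This proves (7), and (i) holds for small $\eta$.

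Put $\psi=\sum_j\mu_jg_j^2$. By (7) and the substitution $u=a/\tau$,
$$\int_a^\infty\psi(\tau^\gamma x)\frac{d\tau}{\tau^2}=\frac1a\int_0^1\psi(u^{-\gamma}a^\gamma x)\,du\le\frac{\varphi_0}a,\qquad a>0.$$
For every path and every $S>1$, Fubini's theorem therefore gives
$$\int_1^S\Big(\frac1\tau\int_0^\tau\psi(\tau^\gamma x(t))\,dt\Big)\frac{d\tau}\tau\le\int_0^S\frac{\varphi_0\,dt}{\max\{t,1\}}=\varphi_0(1+\log S).$$
Hence the left side of (5) is at most $\varphi_0(1+1/\log S)$ for some $\tau\in[1,S]$ and some $j$. Fix $S$ so large that this bound is smaller than $\varphi$. Since $g_j^2$ and $y^\top\nabla(g_j^2)(y)$ are bounded, the left side of (5) is Lipschitz in $\tau\in[1,S]$, uniformly over all paths. A sufficiently fine rational grid $\mathcal T$ therefore satisfies (ii). □

For $A,B>0$ put $\operatorname{dist}(A,B)=\sup_{v\ne0}\big|\log(\|A^{-1}v\|/\|B^{-1}v\|)\big|$. This is a continuous pseudometric.

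**Lemma 2.** (a) *In the pointwise case*
$$\Psi(\xi,A)=\inf_P\int(|P(x)|-|x|^p)_+^2\,d\xi(x), \tag{8}$$
*where $P$ runs over the polynomials with $\|A^{-1}\nabla P(0)\|\ge1$.*

(b) *If $\xi_i\to\xi$ weakly and $\xi$ has rich support, then $\liminf_i\Psi(\xi_i,A)\ge\Psi(\xi,A)$.*

(c) *We have $0<\Phi(A)<\infty$, $\Phi(bA)=b^{1/q}\Phi(A)$ for $b>0$, and $r_n(A)\le e^{\operatorname{dist}(A,B)}r_n(B)$.*

**Proof.** (a) If $[g]\le1$ and $g$ has Taylor polynomial $P$ at $0$, then $|g(x)|\ge(|P(x)|-|x|^p)_+$. Conversely, truncate $P(x)$ at the levels $\pm|x|^p$. The result equals $P$ outside a compact set. By smoothing the truncation and cutting off near $0$, it is a uniform limit of smooth functions $r$ which vanish near $0$ and satisfy $|r(x)|\le|x|^p$. The functions $P-r$ give the reverse inequality.

(b) In both cases $\Psi$ is an infimum of $\int H^2d\xi$, where $H=|g|$ or $H=(|P|-|x|^p)_+$, respectively. Pass to a subsequence along which $\Psi(\xi_i,A)$ tends to its lower limit, assumed finite, and take near-minimizers $H_i$ with Taylor polynomials $P_i$.

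Choose a continuous, compactly supported $w\ge0$ for which the quadratic form $P\mapsto\int P^2w\,d\xi$ is positive definite. The corresponding forms for $\xi_i$ converge to it, and $|P_i|\le H_i+|x|^p$. So the $P_i$ are bounded. A subsequence of $(H_i)$ therefore converges locally uniformly to an admissible $H$; in the uniform case this uses (6) and the Arzelà–Ascoli theorem. Integration against compactly supported cut-offs gives $\int H^2d\xi\le\liminf\int H_i^2d\xi_i$.

(c) If $\nu$ has full support, so has $\nu^*$. The argument in (b) shows that $\Psi(\nu^*,A)$ is then attained by a continuous $H$. The gradient condition implies $H\not\equiv0$, so $\Phi(A)>0$.

The dilation $g\mapsto s^pg(\cdot/s)$ preserves $[g]$ and multiplies $\nabla g(0)$ by $s^{p-1}$. Hence there is a bounded admissible $g$, and $\Phi(A)\le\sup g^2<\infty$. Dilating $\nu$ as well multiplies $\int g^2d\nu^*$ by $s^{2p}$, which proves the homogeneity. Finally, every $g$ admissible for $A$ is admissible for $e^{-\operatorname{dist}(A,B)}B$. This gives the last assertion. □

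**Lemma 3.** *Let the errors be standard Gaussian. Let $\mathbf P_0,\mathbf P_1$ be the laws of the data of a procedure under two regression functions with bounded difference $D$. Suppose that the event $E$ is determined at time $n$ and that $\sum_{t\le n}D(X_t)^2\le2\kappa$ on $E$. Then*
$$\mathbf P_1(E)\ge\mathbf P_0(E)^{1+1/\lambda}e^{-(1+\lambda)\kappa},\qquad\lambda>0. \tag{9}$$
*The same holds conditionally on $U$ and any initial segment of the observations.*

**Proof.** Under $\mathbf P_0$ put $M=\sum D(X_t)V_t$ and $Q=\sum D(X_t)^2$, summing over the times $t\le n$ that are not conditioned on. The likelihood ratio is $Z=e^{M-Q/2}$, and $W=e^{-\lambda M-\lambda^2Q/2}$ has mean one. On $E$,
$$Z^{\lambda/(1+\lambda)}W^{1/(1+\lambda)}=e^{-\lambda Q/2}\ge e^{-\lambda\kappa}.$$
Hölder's inequality gives $e^{-\lambda\kappa}\mathbf P_0(E)\le\mathbf P_1(E)^{\lambda/(1+\lambda)}$. □

## 4. Proof of Theorem 1

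Replace $f$ by $f(a\,\cdot)/\sigma$, where $La^p=\sigma$. By the homogeneity of $\Phi$ this reduces the theorem to $L=\sigma=1$. It also suffices to prove it for small $\varepsilon$, with $1\pm\varepsilon$ replaced by factors that tend to one as $\varepsilon\to0$.

For part (a) we use the theorem of Strassen (1964). Let $S(\cdot)$ be the linear interpolation of the partial sums of the $V_i$. Then a.s. the functions $t\mapsto S(nt)/(2n\log\log n)^{1/2}$ are relatively compact in $C[0,1]$, and every limit point $u$ is absolutely continuous with $\int_0^1u'(t)^2dt\le1$.

Put $\rho=1+\varepsilon$, $n_k=\lfloor\rho^k\rfloor$ and $e_k=(\rho^{-k}\log k)^{1/2}$. Stage $k$ consists of the times $n_{k-1}<n\le n_k$. Finitely many stages may be defined arbitrarily, and observations left over by rounding are discarded.

We first construct a preliminary estimate by local polynomial fitting (cf. Belitser et al., 2012).

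**Lemma 4.** *From the first fraction $\varepsilon$ of stage $k$ one can compute $\hat\theta_k$ and $\hat A_k>0$ such that, for every $f\in\mathcal F$, a.s.*
$$\hat\theta_k-\theta_f=O(e_k^{2q}),\qquad\hat A_k\to A_f.$$

**Proof.** Since $\max_{i\le n_k}|S(i)|=O(\rho^ke_k)$ a.s., the mean error over any block of at least $c\rho^k/w$ consecutive times in stage $k$ is $O(we_k)$.

Let $a=1/(d+3)$. Divide half of the available observations into equal blocks, one for each point of a grid of mesh $e_k^a$ in $[-k,k]^d$. There are $O(k^de_k^{-ad})$ points, so all block means have error $O(k^de_k^{3a})=o(e_k^{2a})$. Some grid point has $f$-value $f(\theta)+O(e_k^{2a})$. By (3), the point $z$ with the smallest mean satisfies $|z-\theta|=O(e_k^a)$.

The other half is divided equally among rounds with radii $s_i=e_k^{\alpha_i}$, where
$$\alpha_0=\min\{a/2,1/p\},\qquad\alpha_{i+1}=\min\{p\alpha_i/2,1/p\}.$$
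We stop after the first round with $\alpha_i=1/p$. The number of rounds does not depend on $k$.

Suppose that a round with radius $s$ starts from $z$ with $|z-\theta|=o(s)$. Observe equal blocks at the points $z+sy$, where $y$ runs over a fixed set of nodes for unique polynomial interpolation. Let $\hat P$ interpolate the block means, and let $P$ be the Taylor polynomial of $f$ at $\theta$. At the nodes, $\hat P-P=O(s^p+e_k)=O(s^p)$.

On the ball $\{|x-z|\le s\}$, which contains $\theta$, we therefore have $D^j(\hat P-P)=O(s^{p-j})$. In particular $\nabla^2\hat P=A_f+o(1)$ there, and $\nabla\hat P(\theta)=O(s^{p-1})$. A minimizer $z'$ of $\hat P$ on the ball thus satisfies $|z'-\theta|=O(s^{p-1})=o(s^{p/2})$, and it can start the next round.

After the last round put $\hat\theta_k=z'$ and $\hat A_k=\nabla^2\hat P(z')$. If this matrix is not positive definite, use the identity instead. □

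**Proof of Theorem 1(a).** We begin by choosing a design for each $B$ in a countable dense set of positive definite matrices. Take $\nu$ with $\Psi(\nu^*,B)>(1-\varepsilon)\Phi(B)$. After mixing in a small Gaussian component we may assume that $\nu$ has full support.

Let $\nu'$ be the law of $t^{-\gamma}x$ with $x\sim\nu$ and $t$ independent and uniform on $(1/\rho,1]$. Then $\nu^*$ is the mixture of the dilations of $\nu'$ by $\rho^{\gamma i}$, $i\ge0$, with weights $(1-1/\rho)\rho^{-i}$. Truncate this mixture and approximate $\nu'$ by a uniform distribution on a finite list. By Lemma 2(b) we obtain $M$ and a rich list of nonzero points $y_1,\dots,y_J$ such that
$$\xi=\sum_{i=0}^{M-1}\sum_{j=1}^J\frac{(1-1/\rho)\rho^{-i}}J\,\delta_{\rho^{\gamma i}y_j}\quad\text{satisfies}\quad\Psi(\xi,B)>(1-\varepsilon)\Phi(B).$$

The procedure keeps a working matrix $B$. It retains $B$ in stage $k$ if $\operatorname{dist}(\hat A_k,B)\le\varepsilon$. Otherwise it switches to the first member of the dense set within distance $\varepsilon/2$ of $\hat A_k$. Since $\hat A_k\to A_f$, there are a.s. only finitely many switches, and the final $B$ satisfies $\operatorname{dist}(A_f,B)\le\varepsilon$. Put
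$$\varphi=(1-\varepsilon)^2\Phi(B),\qquad h_k=\Big(\frac{2\log k}{\varphi\rho^k}\Big)^\gamma.$$
The rest of stage $k$ is divided into $J$ consecutive blocks of length $N_k\sim(1-\varepsilon)(1-1/\rho)\rho^k/J$. Block $j$ is observed at $\hat\theta_k+h_ky_j$, and its mean is $\bar Y_{k,j}$.

For $0\le i<M$ let $z_{kij}=(\hat\theta_{k-i}+h_{k-i}y_j-\hat\theta_k)/h_k$. Lemma 4 gives $\hat\theta_k-\theta=O(h_k^{p-1})=o(h_k)$, so $z_{kij}\to\rho^{\gamma i}y_j$. The measures $\xi_k=\rho^{-k}\sum_{i,j}N_{k-i}\delta_{z_{kij}}$ therefore converge to $(1-\varepsilon)\xi$. By Lemma 2(b),
$$\Psi(\xi_k,B)>\varphi\quad\text{for all large }k. \tag{10}$$

Call $g$ *acceptable* if $[g]\le1+\varepsilon$ and
$$\sum_{i,j}N_{k-i}\big(\bar Y_{k-i,j}-h_k^pg(z_{kij})\big)^2<2(1+\varepsilon)^2\log k. \tag{11}$$
For $n_k\le n<n_{k+1}$ let $C_n$ be the closed $\varepsilon h_k^{p-1}$-neighbourhood, in the norm $\|\cdot\|$, of
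$$\{\hat\theta_k-h_k^{p-1}\hat A_k^{-1}\nabla g(0):\ g\text{ acceptable}\}. \tag{12}$$
If this set is empty or unbounded, or if $B$ changed during the last $M$ stages, put $C_n=\{\hat\theta_k\}$. As (11) is strict, meeting a given open set is an open condition on the means and preliminary estimates for each $B$. So $C_n$ is measurable.

We check that $\theta\in C_n$ eventually. In the uniform case take $g(y)=h_k^{-p}f(\hat\theta_k+h_ky)$. In the pointwise case take
$$g(y)=h_k^{-p}\big(P(\hat\theta_k+h_ky)+\chi(y)R_f(\theta,\hat\theta_k+h_ky)\big).$$
Here $P$ is the Taylor polynomial of $f$ at $\theta$, and $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ near the origin and to $1$ near the support of $\xi$. In both cases $[g]\le1+o(1)$, and for large $k$ the residuals in (11) are the block means of the errors.

For disjoint intervals $(s_l,t_l)$, every limit point in Strassen's theorem satisfies $\sum_l(u(t_l)-u(s_l))^2/(t_l-s_l)\le1$. Since $\log\log n_k\sim\log k$, the left side of (11) is at most $(2+o(1))\log k$. Hence $g$ is eventually acceptable. Moreover,
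$$h_k^{p-1}\nabla g(0)=A_f(\hat\theta_k-\theta)+o(|\hat\theta_k-\theta|).$$
By Lemma 4 the corresponding point of (12) is $\theta+o(h_k^{p-1})$.

Next let $g$ and $g'$ be acceptable and put $b=(g-g')/(2+2\varepsilon)$. Then $[b]\le1$, and the triangle inequality in (11) gives
$$\int b^2d\xi_k<\frac{2\log k}{\rho^kh_k^{2p}}=\varphi.$$
By (10), $\|B^{-1}\nabla b(0)\|<1$. Thus for large $n$ the set (12) is bounded, $\theta\in C_n$, and
$$\tfrac12\operatorname{diam}C_n\le\big(e^\varepsilon(1+\varepsilon)+\varepsilon\big)h_k^{p-1}.$$
Finally, Lemma 2(c) gives $h_k^{p-1}\le(1+o(1))\,e^\varepsilon\rho^q(1-\varepsilon)^{-2q}r_n(A_f)$. □

We turn to part (b), for which the stage notation is defined anew. Apply Proposition 1 with $\varphi=(1+\varepsilon)\Phi(A)$, and put $\beta=1/(1+\varepsilon)$. Choose $\lambda,\delta>0$ so small that
$$\beta'=(1+\lambda)(\sqrt\beta+\sqrt\delta)^2+3\delta<1. \tag{13}$$
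Let $\bar\tau=\max\mathcal T$, and let $\Lambda>\bar\tau$ be a large common multiple of the denominators of the elements of $\mathcal T$. Set $M_k=\bar\tau\Lambda^k$ and $\Omega=\mathcal T\times\{1,\dots,J\}\times\{-1,1\}$. For $a=(\tau,j,s)\in\Omega$ define
$$n_{k,a}=\tau\Lambda^k,\qquad H_k=\Big(\frac{2\beta\log k}{\varphi\Lambda^k}\Big)^\gamma,\qquad h_{k,a}=\tau^{-\gamma}H_k.$$

Let $\omega=(\omega_k,\ k>k_0)$ be independent and uniform on $\Omega$. Start from $f_{k_0}(x)=x^\top Ax/2$. With $\theta_{k-1}$ denoting the minimizer of $f_{k-1}$, put
$$\Delta_{k,a}(x)=s\,h_{k,a}^p\,g_j\Big(\frac{x-\theta_{k-1}}{h_{k,a}}\Big),\qquad f_k=f_{k-1}+\Delta_{k,\omega_k}.$$
Let $f=f_\omega=\lim f_k$, and let $\Pi$ be its law. The choice $\omega_k=a$ moves the minimizer approximately to
$$v_{k,a}=\theta_{k-1}-s\,h_{k,a}^{p-1}A^{-1}\nabla g_j(0).$$

**Lemma 5.** *If first $\Lambda$ and then $k_0$ are chosen large enough, the following hold for all $\omega$ and all $k>k_0$.*

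(i) *$f\in\mathcal F$, and $\nabla^2f$ is everywhere as close to $A$ as we prescribe.*

(ii) *$\|\theta_f-v_{k,a}\|\le\varepsilon h_{k,a}^{p-1}$ for $a=\omega_k$.*

(iii) *$M_k\sup|f-f_k|^2\le2\delta\log k$ and $4M_{k-1}\sup|f-f_{k-1}|^2\le2\delta\log k$.*

**Proof.** Constants in this proof do not depend on $\Lambda$, $k_0$ or $\omega$. Write $h_k=h_{k,\omega_k}$ and $\Delta_k=\Delta_{k,\omega_k}$. We have $H_{k+1}/H_k\le(2/\Lambda)^\gamma\le1/2$, and hence
$$\sum_{l\ge k}\sup|D^i\Delta_l|\le cH_k^{p-i},\qquad0\le i\le m. \tag{14}$$
Thus $f\in C^m(\mathbf R^d)$. The Hessians of $f$ and of all $f_k$ differ from $A$ by $O(H_{k_0}^{p-2})$, so these functions are strongly convex and the construction is well defined. By (14) with $i=0$, both left sides in (iii) are at most $c\Lambda^{-1}\log k$, which proves (iii).

We have $\theta_f-\theta_{k-1}=-\bar A^{-1}\nabla f(\theta_{k-1})$, where $\bar A$ is an average of Hessians of $f$. Also, by (14),
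$$\nabla f(\theta_{k-1})=s\,h_k^{p-1}\nabla g_j(0)+O(\Lambda^{-q}h_k^{p-1}).$$
This proves (ii). It also shows that $|\theta_f-\theta_{k-1}|/h_k$ is uniformly small when $k_0$ is large, in particular at most $\eta/2$.

It remains to check the smoothness condition in (3). Let $x\ne y$, with $x=\theta_f$ in the pointwise case. Put
$$z=\max\{|x-\theta_f|,|y-\theta_f|\},\qquad Q_k=\frac{|R_{\Delta_k}(x,y)|}{|y-x|^p}=\frac{|R_{g_j}(x',y')|}{|y'-x'|^p},$$
where $x'=(x-\theta_{k-1})/h_k$ and $y'=(y-\theta_{k-1})/h_k$. We need three bounds.

First, $Q_k=0$ if $z\le\eta h_k/2$, because $g_j$ is a polynomial on $\{|\cdot|\le\eta\}$.

Second, $Q_k\le1-\eta$. This is clear in the uniform case. In the pointwise case $x'$ is as small as we wish, and $R_{g_j}(x',y')=R_{g_j}(0,y')$. The latter vanishes for $|y'|\le\eta$, and otherwise its modulus is at most $(1-2\eta)|y'|^p\le(1-\eta)|y'-x'|^p$.

Third, $Q_k\le c(h_k/z)^{p-m}$. By the second bound we may assume $z\ge3h_k/\eta$. If both $x'$ and $y'$ lie outside the support of $g_j$, then $Q_k=0$. Otherwise $|y'-x'|\ge z/(2h_k)\ge1$, while $|R_{g_j}(x',y')|\le c|y'-x'|^m$.

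Let $k$ be the first index with $z>\eta h_k/2$. For large $\Lambda$ the three bounds give
$$\sum_lQ_l\le1-\eta+c\sum_{l>k}(h_l/h_k)^{p-m}\le1.$$
The quadratic part of $f$ has zero remainder, so $f\in\mathcal F$. □

**Proof of Theorem 1(b).** Fix a procedure. Let $\mathbf P$ be the joint law of $\omega$ and the data, and let $\mathbf P_\omega$ be the law of the data given $\omega$. Let $\mathcal G_k$ be generated by $U$, the $\omega_l$ with $l\le k$, and the first $M_k$ observations.

Let $F_{k,a}$ be the event that at time $n=n_{k,a}$ the region $C_n$ misses the ball $\{\|x-v_{k,a}\|\le\varepsilon h_{k,a}^{p-1}\}$ or has diameter at least $2(1-2\varepsilon)h_{k,a}^{p-1}$. Put $F_k=F_{k,\omega_k}\in\mathcal G_k$. We have
$$h_{k,a}^{p-1}\sim(1+\varepsilon)^{-2q}\,r_{n_{k,a}}(A).$$
By Lemmas 5 and 2(c) it is therefore enough to show that $\mathbf P$-a.s. infinitely many $F_k$ occur. Fubini's theorem then gives the assertion.

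We first show that the data up to time $M_{k-1}$ exclude no value of $\omega_k$. Let
$$E_{k,a}=\{\mathbf P(\omega_k=a\mid\mathcal G_{k-1})<k^{-3\delta}\},$$
and fix $(\omega_l,\ l<k)$. The conditional probability of $E_{k,a}\cap\{\omega_k=a\}$ is at most $k^{-3\delta}$. Hence some continuation $\omega'$ satisfies $\mathbf P_{\omega'}(E_{k,a})\le|\Omega|k^{-3\delta}$.

For any other continuation $\omega$, Lemma 5(iii) gives $M_{k-1}\sup|f_\omega-f_{\omega'}|^2\le2\delta\log k$. So (9), with the parameter there equal to $1$, yields
$$\mathbf P_\omega(E_{k,a})^2\le k^{2\delta}\,\mathbf P_{\omega'}(E_{k,a})\le|\Omega|k^{-\delta}.$$
Consequently the event $G_k$ that none of the $E_{k,a}$ occurs satisfies
$$\mathbf P(G_k)\to1. \tag{15}$$

Next apply Proposition 1(ii) to the realized path $x(t)=(X_{\lceil\Lambda^kt\rceil}-\theta_{k-1})/H_k$. It provides $\tau$ and $j$ such that, for both signs in $a=(\tau,j,\pm1)$,
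$$\sum_{t\le n_{k,a}}\Delta_{k,a}(X_t)^2\le\varphi\,n_{k,a}h_{k,a}^{2p}=2\beta\log k. \tag{16}$$
The two points $v_{k,a}$ are at least $2(1-\varepsilon)h_{k,a}^{p-1}$ apart, so $F_{k,a}$ occurs for at least one sign. Let $F'_{k,a}$ be the intersection of $F_{k,a}$ with the event (16). We have shown that the $F'_{k,a}$, $a\in\Omega$, cover the whole sample space.

Condition on $\mathcal G_{k-1}$, and suppose that the later observations are generated from $f_{k-1}$. For some $\mathcal G_{k-1}$-measurable choice of $a$, the event $F'_{k,a}$ then has conditional probability at least $1/|\Omega|$. If $\omega_k=a$, then (16) and Lemma 5(iii) show that on $F'_{k,a}$
$$\sum_{t\le n_{k,a}}(f_\omega-f_{k-1})(X_t)^2\le2(\sqrt\beta+\sqrt\delta)^2\log k.$$
By Lemma 3, for every such $\omega$ the conditional $\mathbf P_\omega$-probability of $F_{k,a}$ is at least
$$|\Omega|^{-1-1/\lambda}\,k^{-(1+\lambda)(\sqrt\beta+\sqrt\delta)^2}.$$
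On $G_k$ the value $\omega_k=a$ has conditional probability at least $k^{-3\delta}$. With (13) we obtain
$$\mathbf P(F_k\mid\mathcal G_{k-1})\ge c\,k^{-\beta'}\mathbf 1_{G_k}.$$

By (15) and Markov's inequality, with probability tending to one at least half of the $G_k$ with $N<k\le2N$ occur. In that case the corresponding conditional probabilities add up to at least $cN^{1-\beta'}$. Hence $\sum_k\mathbf P(F_k\mid\mathcal G_{k-1})=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma (Hall and Heyde, 1980, Chapter 2), infinitely many $F_k$ occur a.s. □

## 5. An optimal LIL for point estimates

Let $\varkappa$ be the smallest number such that every bounded set of diameter $2r$ lies in a closed $\|\cdot\|$-ball of radius $\varkappa r$. Always $\varkappa\le2$. For $d=1$ and for the maximum norm, $\varkappa=1$. For the Euclidean norm, $\varkappa=(2d/(d+1))^{1/2}$ (Jung, 1901).

**Theorem 2.** *In the setting of Theorem* 1(a) *there is a procedure such that, for every $f\in\mathcal F$,*
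$$\limsup_{n\to\infty}\frac{\|T_n-\theta_f\|}{r_n(A_f)}\le(1+\varepsilon)\varkappa\quad a.s.$$
*For Gaussian errors and $\Pi$ as in Theorem* 1(b)*, every procedure satisfies, for $\Pi$-almost every $f$,*
$$\limsup_{n\to\infty}\frac{\|T_n-\theta_f\|}{r_n(A_f)}\ge1-\varepsilon\quad a.s.$$

**Proof.** For the upper bound let $T_n$ be a measurably chosen centre of a smallest ball containing $C_n$. For the lower bound apply Theorem 1(b) to the balls about $T_n$ of radius $b\,r_n(A)$, for all rational $b>0$. The ratio $r_n(A_f)/r_n(A)$ does not depend on $n$. Whenever $b\,r_n(A)<(1-\varepsilon)r_n(A_f)$, these balls must miss $\theta_f$ infinitely often. □

Two corollaries follow. The first gives the constant explicitly in the classical range of smoothness.

**Corollary 1.** *Consider the pointwise case with $2<p\le3$, the maximum norm and $A=\operatorname{diag}(a_1,\dots,a_d)>0$. Then*
$$\Phi(A)=\frac{K_p}{\sum_ia_i^{-1/q}},\qquad K_p=\max_{0<z<1}\frac{z^{1/q}}q\Big(\frac1{2z^2}-\frac2z+\frac32-\log z\Big).$$
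*An optimal design $\nu$ consists of one symmetric pair of points on each coordinate axis.*

**Proof.** For $a,x>0$ put $k_a(x)=\int_0^1(a\,t^{-\gamma}x-t^{-1/2}x^p)_+^2\,dt$. For $x<1$, the substitutions $z=x^{p-1}$ and $u=t^{-q}z$ give
$$k_1(x)=q^{-1}z^{1/q}\int_z^1(1-u)^2u^{-3}\,du,$$
and $k_1(x)=0$ for $x\ge1$. By scaling, $\max k_a=a^{1/q}K_p$.

For a unit vector $w$ and $y>0$ we have $(a_i|w_i|y-y^p)_+\le|w_i|(a_iy-y^p)_+$. Taking $P(x)=a_ix_i$ in (8), we get for every $\nu$
$$a_i^{-1/q}\,\Psi(\nu^*,A)\le K_p\int_{x\ne0}\frac{x_i^2}{|x|^2}\,d\nu(x).$$
Summation over $i$ gives the upper bound for $\Phi(A)$.

Conversely, let $\nu$ give total mass $\mu_i=a_i^{-1/q}/\sum_la_l^{-1/q}$, in equal parts, to the two points on the $i$th axis whose distance from $0$ maximizes $k_{a_i}$. An admissible $g$ has $|\partial_ig(0)|\ge a_i$ for some $i$. Since $m=2$, its restriction to that axis satisfies
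$$\tfrac12\big(g(y)^2+g(-y)^2\big)\ge\tfrac14\big(g(y)-g(-y)\big)^2\ge(a_iy-y^p)_+^2,\qquad y>0.$$
Hence $\int g^2d\nu^*\ge\mu_ia_i^{1/q}K_p$, as required. □

For $p=3$ the maximum is attained at $z\approx0.2285$, with $K_3\approx0.1360$. In the setting of Corollary 1 with Gaussian errors, the optimal almost sure bound for $\|T_n-\theta\|$ is thus
$$r_n(A)\approx2.450\,\Big(L\sigma^2\sum_{i=1}^da_i^{-3}\Big)^{1/3}\Big(\frac{\log\log n}n\Big)^{1/3}.$$
If arbitrary designs were allowed in place of $\nu^*$ in (4), the same proof would give $\max_{0<y<1}(y-y^3)^2=4/27\approx0.1481$ instead of $K_3$. So the need to serve all sample sizes with one sequence of observations does change the constant.

The second corollary gives the dependence on the dimension. Here $I$ is the identity matrix.

**Corollary 2.** *In the uniform case with the Euclidean norm, $c_p/d\le\Phi(I)\le c_p'/d$, with positive constants depending only on $p$. Consequently, for Gaussian errors and Hessians near $I$, the optimal almost sure error of point estimates is*
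$$L^{1/p}\Big(\frac{\sigma^2d\log\log n}n\Big)^q$$
*up to factors depending only on $p$.*

**Proof.** Let $g_i(x)=x_i\,\zeta(|x|/s)$, with $\zeta$ as in Lemma 1. The remainder $R_{g_i}(x,y)$ involves only the restriction of $g_i$ to the span of $x$ and $y$. Hence $[g_i]\le1$ for some $s$ depending only on $p$. Since $\sum_ig_i^2\le4s^2$, we obtain $\Phi(I)\le4s^2/d$.

For the lower bound let $g$ be admissible and let $v$ be the unit vector in the direction of $\nabla g(0)$. Let $G(y)$ be the mean of $v^\top\nabla g$ over the ball of radius $y$ about $0$. If $W$ is uniform on the unit sphere, the divergence theorem gives $G(y)=(d/y)\,\mathbf E\big(g(yW)\,v^\top W\big)$. Therefore
$$G(y)^2\le d\,y^{-2}\,\mathbf E\,g(yW)^2.$$
Apply (6) on the span of $v$ and the point of integration. This shows that $G(y)=Q(y)+O(y^{p-1})$, where $Q$ is a polynomial with $Q(0)\ge1$ and the implied constant depends only on $p$.

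By the equivalence of norms on polynomials, $\int_1^2Q(sy_0)^2ds$ is bounded below by a positive constant depending only on $m$, for every $y_0>0$. For a small $y_0=y_0(p)$, a bound of the same kind holds for $G$. Let $\nu$ be uniform on the sphere of radius $y_0$. Then
$$\int g^2d\nu^*=2p\int_1^\infty\mathbf E\,g(sy_0W)^2\,s^{-2p-1}\,ds\ge c_p/d.$$
The last assertion follows from Theorem 2 and Lemma 2(c), since $\varkappa<\sqrt2$. □

**Remark.** For point estimates in the Euclidean norm with $d\ge2$, Theorem 2 places the optimal multiple of $r_n$ between $1$ and $(2d/(d+1))^{1/2}$. We have not determined its exact value. Nor have we shown that a single procedure attains Theorem 1(a) with $\varepsilon=0$.
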